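# Posterior Sampling with Random Measurement Error: Regret Below the Misspecification Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a linear contextual bandit problem may observe its contexts only up to a measurement error of norm $\epsilon$. With $d$ dimensions, $K$ actions, and $T$ time steps, Ramesh et al. (2022) bounded the regret of linear posterior sampling by $\widetilde O(\min\{d^{3/2},d\sqrt{\log K}\}(\sqrt T+\epsilon T))$. Treating the error as misspecification gives $\widetilde O(d\sqrt T+\epsilon\sqrt d\,T)$, which is optimal for arbitrary errors. We show that random errors cost polynomially less, even when their distribution is unknown and the true contexts are chosen by an adaptive adversary. For zero-mean errors, a generalized posterior sampling algorithm has regret $O(d\sqrt{T\log T}+\epsilon d^{1/4}\sqrt{\log K}\,T)$, and we prove that no agent can improve the exponent $1/4$. For errors that are independent and identically distributed across actions, its regret is $O(d\sqrt{T\log T}+\epsilon T\log(2d)\log K)$, so no power of the dimension multiplies the error. These results are statistical: the algorithm takes time exponential in $d$.

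## 1 Introduction

In a linear contextual bandit problem, each action is described by a context vector, and its expected reward is an unknown linear function of that vector. Contexts produced by a sensor or a learned model are inexact. Some regret of order $\epsilon T$ is then unavoidable, even for an agent that knows the reward function. This paper asks by what factor the need to learn that function amplifies this loss.

Ramesh et al. (2022, Theorem 1) study adversarial true contexts observed through bounded, independent errors. For Gaussian posterior sampling with an inflated variance, they obtain the amplification $\min\{d^{3/2},d\sqrt{\log K}\}$, up to logarithmic factors.

The best guarantee we know for this setting with many actions comes from misspecified bandits. Lattimore et al. (2020, Theorem E.1) obtain regret $O(d\sqrt T\log T+\epsilon T\sqrt{d\log T})$. Building on Du et al. (2020), they also show that the factor $\sqrt d$ is essentially necessary. Later work handles an unknown error level (Foster et al., 2020; Takemura et al., 2021) or a total error budget (He et al., 2022; Liu et al., 2024), always with amplification at least $\sqrt d$. Running Exp4 (Auer et al., 2002) over a net of parameters avoids amplification, but adds regret $\widetilde O(\sqrt{KdT})$, which is polynomial in $K$.

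Work that does exploit random errors relies on further structure. Kirschner and Krause (2019) give the agent the distribution of the context. Yun et al. (2017) and Kim et al. (2023) assume Gaussian true contexts or a single error shared by all actions. Guo et al. (2024) require the error covariance or an estimate of it, diverse contexts, and errors too small to change the optimal action.

We need none of this structure, and we determine the optimal power of $d$ in two classical error models.

| Measurement error | Previous amplification | Upper bound here | Lower bound (many actions) |
|---|---|---|---|
| Arbitrary | $\widetilde O(\sqrt d)$ | $O(\sqrt d)$ | $\widetilde\Omega(\sqrt d)$, known |
| Zero-mean | $\widetilde O(\sqrt d)$ | $O(d^{1/4}\sqrt{\log K})$ | $\widetilde\Omega(d^{1/4})$, Theorem 2 |
| I.i.d. across actions | $\widetilde O(\sqrt d)$ | $O(\log(2d)\log K)$ | $\Omega(1)$ |

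The remaining term in our regret bound is $O(d\sqrt{T\log T})$ in every row. The rate in the first row is known. We include it so that our theorem covers the whole setting of Ramesh et al. and improves both of their terms. The other two rows are our contribution. They add an assumption on the errors, and some such assumption is necessary: deterministic errors are trivially independent, and they already force the factor $\sqrt d$.

Section 2 describes the setting and the algorithm. Section 3 proves the upper and lower bounds, and Section 4 discusses limitations. The supporting lemmas appear in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

We write $[N]=\{1,\dots,N\}$, and use $\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and tensors. There are $K\ge2$ actions and an unknown parameter $\mathbf w\in\mathbb R^d$.

At time step $t\in[T]$, an adversary that knows the past chooses true contexts $\mathbf x^*_{t,1},\dots,\mathbf x^*_{t,K}$. The agent sees only $\mathbf x_{t,k}=\mathbf x^*_{t,k}+\mathbf e_{t,k}$. It chooses an action $A_t$ using fresh private randomness and receives
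$$R_t=\mu_t+\eta_t,\qquad \mu_t=\mathbf w\cdot\mathbf x^*_{t,A_t}.$$
Given everything that precedes it, the noise satisfies $\mathbb E\exp(y\eta_t)\le\exp(y^2\sigma^2/2)$ for all real $y$. Like Ramesh et al., we assume that $\mathbf w$, $\mathbf x^*_{t,k}$, and $\mathbf x_{t,k}$ have norm at most one, and we measure regret using the true contexts:
$$\mathrm{Reg}_T=\sum_{t=1}^T(\mu_t^*-\mu_t),\qquad \mu_t^*=\max_k\mathbf w\cdot\mathbf x^*_{t,k}.$$

Let $\mathcal F_t$ contain everything that happened before step $t$, together with the true contexts of step $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For fixed numbers $\epsilon_1,\dots,\epsilon_T>0$, we consider three error models.

- **(E1) Arbitrary.** $\|\mathbf e_{t,k}\|\le\epsilon_t$ for all $t$ and $k$.
- **(E2) Zero-mean.** $\mathbb E_t\exp(\mathbf u\cdot\mathbf e_{t,k})\le\exp(\epsilon_t^2\|\mathbf u\|^2/2)$ for all $t$, $k$, and $\mathbf u\in\mathbb R^d$.
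- **(E3) I.i.d.** (E1) holds, and $\mathbf e_{t,1},\dots,\mathbf e_{t,K}$ are i.i.d. given $\mathcal F_t$.

Model (E2) implies $\mathbb E_t\mathbf e_{t,k}=\mathbf 0$. By Hoeffding's lemma, it holds for all conditionally zero-mean errors that satisfy (E1). It permits any dependence between actions. Model (E3) permits a nonzero mean.

The agent knows the numbers $\epsilon_t$ and which model applies. The error distribution is unknown and may change with $\mathcal F_t$.

### 2.2 Posterior sampling with an instrumental update

Squared residuals are biased by the variance of the measurement error. A classical remedy is to multiply the residual by an *instrument*, a variable that is independent of the error (Fuller, 1987). Our instrument is built from the posterior sample itself.

**Parameters.** Let $\mathcal W$ be a $(1/T)$-net of the unit ball, contained in that ball, with $|\mathcal W|\le(3T)^d$. For $\delta\in(0,1)$, set
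$$\Lambda=d\log(3T)+2\log\frac2\delta,\quad L=\sqrt{\frac{dT}{\Lambda}},\quad \bar\sigma=1+\sigma,\quad \lambda=\frac1{25\bar\sigma L},\quad \kappa=\frac{\bar\sigma}L .$$
Let $m=\lceil\log_2(2d)\rceil$. The error model determines a temperature $\gamma_t$ and two coefficients.

| Model | $\gamma_t$ | $b_t$ | $\alpha_t$ |
|---|---|---|---|
| (E1) | $\epsilon_t/\log K$ | $\epsilon_t$ | $0$ |
| (E2) | $\epsilon_td^{1/4}/\sqrt{\log K}$ | $2\epsilon_t^2/\gamma_t$ | $0$ |
| (E3) | $4m\epsilon_t$ | $\epsilon_t/d$ | $2\epsilon_t$ |

Define
$$\rho_t=\epsilon_t+\gamma_t\log K+b_t\sqrt{d+1}+\alpha_t. \tag{1}$$
The agent maintains a distribution $q_t$ on $\mathcal W$, with $q_1$ uniform. If $\rho_t>1$, it acts arbitrarily and sets $q_{t+1}=q_t$. We call the other steps *active*. They proceed as follows.

**Action selection.** For $\mathbf v\in\mathcal W$, let
$$p_{t,k}(\mathbf v)=\frac{\exp(\mathbf v\cdot\mathbf x_{t,k}/\gamma_t)}{\sum_{k'}\exp(\mathbf v\cdot\mathbf x_{t,k'}/\gamma_t)}.$$
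The agent draws $\tilde{\mathbf w}_t\sim q_t$ and then chooses $A_t=k$ with probability $p_{t,k}(\tilde{\mathbf w}_t)$.

**Instrument.** Write $\bar{\mathbf u}=(1,\mathbf u)\in\mathbb R^{d+1}$, and let $\mathbf S_t^+$ be the pseudoinverse of $\mathbf S_t=\sum_{\mathbf u}q_t(\mathbf u)\bar{\mathbf u}\bar{\mathbf u}^{\top}$. Define
$$H_t(\mathbf u,\mathbf v)=\bar{\mathbf u}^{\top}\mathbf S_t^{+}\bar{\mathbf v}.$$
Let $h_t(\mathbf u,\mathbf v)$ be this number clipped to $[-L,L]$, and let $s_t(\mathbf u)=\big(\sum_{\mathbf v}q_t(\mathbf v)h_t(\mathbf u,\mathbf v)^2\big)^{1/2}$.

**Bonus.** Define polynomials by $Q_0(p)=p$ and $Q_{j+1}(p)=p(1-p)Q_j'(p)/(j+1)$. Let $\boldsymbol\phi_t(\mathbf v)$ be the concatenation of the tensors
$$2^{-(j+1)/2}\Big(\sum_kQ_j(p_{t,k}(\mathbf v))\Big)\mathbf v^{\otimes j},\qquad j=0,\dots,m-1.$$
Lemma 2 shows that $\|\boldsymbol\phi_t(\mathbf v)\|\le1$. The bonus is
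$$B_t(\mathbf u)=b_ts_t(\mathbf u)+\alpha_t\Big\|\sum_{\mathbf v}q_t(\mathbf v)h_t(\mathbf u,\mathbf v)\boldsymbol\phi_t(\mathbf v)\Big\|. \tag{2}$$
Its second term is present only under (E3).

**Update.** The agent computes the gain
$$G_t(\mathbf u)=\max_k\mathbf u\cdot\mathbf x_{t,k}+h_t(\mathbf u,\tilde{\mathbf w}_t)\big(R_t-\mathbf u\cdot\mathbf x_{t,A_t}\big)+B_t(\mathbf u)+\kappa s_t(\mathbf u)^2 \tag{3}$$
and sets
$$q_{t+1}(\mathbf u)=\frac{q_t(\mathbf u)e^{\lambda G_t(\mathbf u)}}{Z_t},\qquad Z_t=\sum_{\mathbf u}q_t(\mathbf u)e^{\lambda G_t(\mathbf u)}.$$

Several ingredients come from earlier work. The first term of (3) is the optimistic term of Feel-Good Thompson sampling (Zhang, 2022), and the last is a variance bonus in the style of Auer et al. (2002). The kernel $H_t$ is the estimator of Dani et al. (2007), applied to parameters instead of actions. Liu et al. (2024) also use bonuses to cancel estimation bias, and Jiang et al. (2017) also test hypotheses through averaged residuals.

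## 3 Theoretical analysis

Section 3.1 isolates the bias that measurement error introduces into the update. Section 3.2 proves the regret bound, and Section 3.3 shows that its dependence on the error is nearly optimal.

### 3.1 Preliminaries

Fix $\mathbf w^\circ\in\mathcal W$ with $\|\mathbf w^\circ-\mathbf w\|\le1/T$. An action is more likely to be chosen when its error makes it look good. The error of the chosen action is therefore biased, even under (E2). We define this *selection bias* by
$$\beta_t(\mathbf v)=\mathbb E_t\Big[\sum_kp_{t,k}(\mathbf v)\,\mathbf w^\circ\cdot\mathbf e_{t,k}\Big].$$

In each model, there is an $\mathcal F_t$-measurable vector $\boldsymbol\psi_t$ such that
$$\|\boldsymbol\psi_t\|\le\alpha_t\qquad\text{and}\qquad\big|\beta_t(\mathbf v)-\mathbb E_t[\boldsymbol\psi_t\cdot\boldsymbol\phi_t(\mathbf v)]\big|\le b_t\quad\text{for all }\mathbf v\in\mathcal W. \tag{4}$$
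Under (E1), this is immediate with $\boldsymbol\psi_t=\mathbf 0$. Lemma 1 proves it under (E2), and Lemma 2 proves it under (E3).

The two parts of (4) have different costs in (1). The unstructured part $b_t$ is multiplied by $\sqrt{d+1}$, while the part expressed through the observable features $\boldsymbol\phi_t$ is not amplified. Under (E2), balancing $\gamma_t\log K$ against $\sqrt d\,\epsilon_t^2/\gamma_t$ produces the exponent $1/4$. Under (E3), nearly all of the bias is of the second kind.

### 3.2 Regret of posterior sampling with random measurement error

**Theorem 1 (Regret upper bound).** *In each of the three error models, the algorithm of Section 2.2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le35(1+\sigma)\sqrt{dT\Big(d\log(3T)+2\log\frac2\delta\Big)}+C\,\Gamma\sum_{t=1}^T\epsilon_t,$$
*where $C$ is an absolute constant and*
$$\Gamma=\begin{cases}\sqrt d&\text{under (E1)},\\ d^{1/4}\sqrt{\log K}&\text{under (E2)},\\ \log(2d)\log K&\text{under (E3)}.\end{cases}$$

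*Proof outline.* Lemma 4 shows that the gain of $\mathbf w^\circ$ is almost as large as the optimal reward. Lemma 5 shows that the posterior average of the gains barely exceeds the reward of the agent. The exponential update ensures that, in total, the first gain cannot exceed the second by much.

*Proof.* If $L<1$, the claimed bound exceeds $2T$ and holds trivially. Assume that $L\ge1$, and let sums marked by a prime run over active steps.

Since $q_1$ is uniform and $q_{T+1}(\mathbf w^\circ)\le1$,
$$\sum\nolimits'\lambda G_t(\mathbf w^\circ)\le\log|\mathcal W|+\sum\nolimits'\log Z_t .$$
Consequently,
$$\lambda\sum\nolimits'(\mu_t^*-\mu_t)\le\log|\mathcal W|+\sum\nolimits'\lambda\big(\mu_t^*-G_t(\mathbf w^\circ)\big)+\sum\nolimits'\big(\log Z_t-\lambda\mu_t\big). \tag{5}$$

Suppose that $Y_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E_te^{Y_t}\le e^{c_t}$ for constants $c_t$. Then $\mathbb E\exp(\sum'(Y_t-c_t))\le1$. By Markov's inequality, $\sum'Y_t\le\sum'c_t+\log(2/\delta)$ with probability at least $1-\delta/2$.

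We apply this to the two sums on the right of (5). Lemma 4 supplies $c_t=\lambda(\epsilon_t+\kappa+2L/T)$ for the first, and Lemma 5 supplies $c_t=\lambda(\rho_t-\epsilon_t+7\kappa d)$ for the second. With probability at least $1-\delta$,
$$\sum\nolimits'(\mu_t^*-\mu_t)\le\frac\Lambda\lambda+8\kappa dT+2L+\sum\nolimits'\rho_t\le35\bar\sigma\sqrt{dT\Lambda}+\sum\nolimits'\rho_t .$$
Each inactive step has regret at most $2<2\rho_t$. Substituting the parameters into (1) gives $\rho_t=O(\Gamma\epsilon_t)$ in each model. ∎

### 3.3 Lower bounds

Under (E1), the lower bound is due to Lattimore et al. (2020).

Under (E3), a simple example shows that the error term is optimal up to its logarithmic factors. Let $\|\mathbf w\|=1$ and $\epsilon\le1/2$. Give the first two actions true contexts $\pm\epsilon\mathbf w$, give the others $-\epsilon\mathbf w$, and let every error be $\pm\epsilon\mathbf w$. All signs are independent and uniform. With probability $1/4$, the first two observed contexts are both zero. Any choice then loses $2\epsilon$ with conditional probability at least $1/4$. Hence $\mathbb E\,\mathrm{Reg}_T\ge\epsilon T/8$.

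The next theorem treats (E2). It requires many actions, and the Exp4 bound in Section 1 shows that some such requirement is needed.

**Theorem 2 (The exponent $1/4$ is optimal).** *Let $K\ge16T$ and $\ell=\sqrt{2\log(20KT)}$, and suppose that $0<\epsilon\le(\sqrt d+4d^{1/4}\ell)^{-1}$. For every agent, there is an environment satisfying (E2) with $\epsilon_t=\epsilon$ in which, with probability at least $1/4$,*
$$\mathrm{Reg}_T\ge c\,\epsilon T\Big(\frac d{\log(4T)}\Big)^{1/4}\sqrt{\log(K/T)},$$
*where $c>0$ is an absolute constant. The rewards in this environment are noiseless. Its errors have norm at most $\epsilon\ell$ and are independent of each other and of the true contexts.*

For $K\ge16T^2$, this matches the error term of Theorem 1 up to a factor of order $\log^{1/4}(4T)$. In terms of the almost sure bound $\epsilon'=\epsilon\ell$, it then gives regret $\Omega(\epsilon'T(d/\log(4T))^{1/4})$.

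*Proof outline.* As in Du et al. (2020) and Lattimore et al. (2020), one rewarding direction is hidden among many nearly orthogonal ones. The new step is to hide it with zero-mean errors. We do so by splitting the same Gaussian observation into two independent parts, differently for each candidate parameter.

*Proof.* Set $N=4T$, $n=\lfloor K/N\rfloor\ge4$, and $\theta=2\sqrt{\log(N)/d}$. There are unit vectors $\mathbf w_1,\dots,\mathbf w_N$ with $|\mathbf w_i\cdot\mathbf w_j|\le\theta$ for all $i\ne j$. Indeed, for independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality shows that each pair fails with probability at most $2N^{-2}$.

*Observations.* Form $N$ groups of $n$ actions. Any remaining actions have zero context and zero error. For each step and each action in group $i$, independently draw
$$\mathbf y=\frac\epsilon2\big(\mathbf z+\theta^{-1/2}g'\mathbf w_i\big),$$
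where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ and $g'\sim\mathcal N(0,1)$ are independent. The covariance of $\mathbf y$ is $\boldsymbol\Sigma_i=\frac{\epsilon^2}4(\mathbf I+\theta^{-1}\mathbf w_i\mathbf w_i^\top)$.

*Environments.* Environment $j$ has parameter $\mathbf w_j$. For an action in group $j$, put $\mathbf y^*=\mathbf y$, $g=0$, and $\mathbf c=\mathbf 0$. For an action in group $i\ne j$, put
$$g=\frac{\mathbf w_j\cdot\mathbf y}{(\mathbf w_j^\top\boldsymbol\Sigma_i\mathbf w_j)^{1/2}},\qquad\mathbf c=\frac{\boldsymbol\Sigma_i\mathbf w_j}{(\mathbf w_j^\top\boldsymbol\Sigma_i\mathbf w_j)^{1/2}},\qquad\mathbf y^*=\mathbf y-g\mathbf c.$$
In the latter case, $g$ is standard normal and $\mathbf w_j\cdot\mathbf y^*=0$. Moreover, $\mathbb E[g\mathbf y^*]=\mathbf 0$, so the jointly Gaussian $g$ and $\mathbf y^*$ are independent. Finally,
$$\|\mathbf c\|\le\frac{(\epsilon^2/4)(1+\theta^{-1}|\mathbf w_i\cdot\mathbf w_j|)}{\epsilon/2}\le\epsilon .$$

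The true context is $\mathbf y^*$ if $\|\mathbf y^*\|\le1/2$, and zero otherwise. The error $\mathbf e$ is $g\mathbf c$ if $|g|\le\ell$, and zero otherwise. These truncations preserve independence. All norm constraints hold because $\epsilon\ell\le1/4$. By symmetry,
$$\mathbb E\exp(\mathbf u\cdot\mathbf e)=\mathbb E\cosh(\mathbf u\cdot\mathbf e)\le\mathbb E\cosh(g\,\mathbf u\cdot\mathbf c)\le\exp(\epsilon^2\|\mathbf u\|^2/2),$$
so (E2) holds.

*Three events.* Consider a reference run in which the agent observes the vectors $\mathbf y$ and always receives reward zero. This run visits at most $T$ groups. Hence there is a $j$ for which it avoids group $j$ with probability at least $3/4$. Fix this $j$. Avoiding group $j$ is the first event.

The second event is that no truncation occurs in environment $j$. For one action at one step, the bounds $\|\mathbf z\|\le\sqrt d+\ell$, $|g'|\le\ell$, and $|g|\le\ell$ all hold except with probability $5e^{-\ell^2/2}=1/(4KT)$. Since $\theta^{-1/2}\le d^{1/4}$, they imply
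$$\|\mathbf y^*\|\le\frac\epsilon2\big(\sqrt d+\ell+d^{1/4}\ell\big)+\epsilon\ell\le\frac12 .$$
The second event thus has probability at least $3/4$.

There is an absolute $c_0>0$ such that, for every $n\ge4$, the maximum of $n$ independent standard normal variables exceeds $c_0\sqrt{\log n}$ with probability at least $7/8$. In group $j$, the variables $\mathbf w_j\cdot\mathbf y$ are independent centered Gaussians with standard deviation at least $\epsilon/(2\sqrt\theta)$. The third event is that their maximum exceeds $c_0\epsilon\sqrt{\log n}/(2\sqrt\theta)$ in at least half of the steps. By Markov's inequality, it has probability at least $3/4$.

*Regret.* All three events hold with probability at least $1/4$. On the first two, induction over time shows that the run in environment $j$ coincides with the reference run, so $\mu_t=0$ for every $t$. Since $\mu_t^*\ge0$, the third event gives
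$$\mathrm{Reg}_T\ge\frac{c_0\,\epsilon T\sqrt{\log n}}{4\sqrt\theta}.$$
The result follows because $K/T<4(n+1)\le n^3$. ∎

## 4 Conclusion

When there are many actions, the cost of measurement error depends on how the error is generated. Up to logarithmic factors, the optimal amplification is $\sqrt d$ for arbitrary errors, $d^{1/4}$ for zero-mean errors, and constant for i.i.d. errors. One posterior sampling scheme attains all three without knowing the error distribution.

Our guarantees concern a generalized posterior, and we make no new claim about the Gaussian algorithm analyzed by Ramesh et al. The update is explicit, but it maintains up to $(3T)^d$ weights. We leave open whether the new rates can be attained in polynomial time or without knowing the error levels, and whether the logarithmic factors under (E3) are necessary.

## Appendix A: Lemmas for Theorem 1

Throughout this appendix, we fix an active step $t$ and assume that $L\ge1$. We omit the subscript $t$ except on $\mathbb E_t$ and $\mathcal F_t$.

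### A.1 Lemma 1

The first half of this proof follows the information-theoretic approach to selection bias of Russo and Zou (2016).

**Lemma 1 (Selection bias under zero-mean errors).** *Under (E2), $|\beta(\mathbf v)|\le2\epsilon^2/\gamma$ for all $\mathbf v\in\mathcal W$. Hence (4) holds with $\boldsymbol\psi=\mathbf 0$.*

*Proof.* Write $p_k=p_k(\mathbf v)$. Let $\pi$ be the $\mathcal F_t$-measurable distribution with $\pi_k\propto\exp(\mathbf v\cdot\mathbf x_k^*/\gamma)$. Let $I=\mathbb E_t\,\mathrm{KL}(p\|\pi)$, which is finite.

For $\|\mathbf z\|\le1$ and real $y$, the Gibbs variational inequality gives
$$y\sum_kp_k\,\mathbf z\cdot\mathbf e_k\le\mathrm{KL}(p\|\pi)+\log\sum_k\pi_k\exp(y\,\mathbf z\cdot\mathbf e_k).$$
By Jensen's inequality and (E2), the right side has conditional expectation at most $I+y^2\epsilon^2/2$. Optimizing over $y$,
$$\Big|\mathbb E_t\sum_kp_k\,\mathbf z\cdot\mathbf e_k\Big|\le\epsilon\sqrt{2I}. \tag{6}$$

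Since $p_k\propto\pi_k\exp(\mathbf v\cdot\mathbf e_k/\gamma)$, another use of Jensen's inequality gives
$$\mathrm{KL}(p\|\pi)=\sum_kp_k\frac{\mathbf v\cdot\mathbf e_k}\gamma-\log\sum_k\pi_ke^{\mathbf v\cdot\mathbf e_k/\gamma}\le\sum_k(p_k-\pi_k)\frac{\mathbf v\cdot\mathbf e_k}\gamma .$$
The terms involving $\pi_k$ on the right have conditional mean zero. By (6) with $\mathbf z=\mathbf v$, we obtain $I\le\epsilon\sqrt{2I}/\gamma$, so $\sqrt{2I}\le2\epsilon/\gamma$. Applying (6) with $\mathbf z=\mathbf w^\circ$ finishes the proof. ∎

### A.2 Lemma 2

The proof uses a tensor form of the cumulant expansion (Barbour, 1986; Khorunzhy et al., 1996), which we derive in full.

**Lemma 2 (Selection bias under i.i.d. errors).** *We always have $\|\boldsymbol\phi(\mathbf v)\|\le1$ for $\mathbf v\in\mathcal W$. Under (E3), property (4) holds with $\alpha=2\epsilon$ and $b=\epsilon/d$.*

*Proof.* **The features.** Observe that
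$$p(1-p)\frac{\mathrm d}{\mathrm dp}\big[p^i(1-p)^r\big]=i\,p^i(1-p)^{r+1}-r\,p^{i+1}(1-p)^r .$$
By induction, $Q_j$ is a combination of terms $p^i(1-p)^r$ with $i\ge1$, $r\ge0$, and $i+r=j+1$, whose coefficients have absolute sum at most one. Hence $|Q_j(p)|\le p$ on $[0,1]$. It follows that $\|\boldsymbol\phi(\mathbf v)\|^2\le\sum_{j\ge0}2^{-(j+1)}=1$.

**The cumulants.** Assume (E3), and let $\mathbf e$ have the common conditional law of the errors. For $j\ge0$, define
$$\mathbf M_j=\frac{\mathbb E_t[\mathbf e^{\otimes j}]}{j!},\qquad\mathbf N_j=\frac{\mathbb E_t[(\mathbf w^\circ\cdot\mathbf e)\,\mathbf e^{\otimes j}]}{j!},\qquad\mathbf C_j=\mathbf N_j-\sum_{i<j}\mathbf C_i\otimes\mathbf M_{j-i}.$$
We will use the inequality
$$\frac1{j!}+\sum_{i=0}^{j-1}\frac{2^i}{(j-i)!}\le2^j. \tag{7}$$
It is an equality for $j\le1$. For $j\ge2$, its left side is at most $\frac12+2^j(\sqrt e-1)\le2^j$.

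Since $\|\mathbf M_j\|\le\epsilon^j/j!$ and $\|\mathbf N_j\|\le\epsilon^{j+1}/j!$, induction and (7) give $\|\mathbf C_j\|\le2^j\epsilon^{j+1}$.

**The expansion.** Fix $\mathbf v\in\mathcal W$ and put $Y=\mathbf v\cdot\mathbf e\in[-\epsilon,\epsilon]$. We claim that every smooth function $f$ satisfies
$$\Big|\mathbb E_t[(\mathbf w^\circ\cdot\mathbf e)f(Y)]-\sum_{j<m}(\mathbf C_j\cdot\mathbf v^{\otimes j})\,\mathbb E_tf^{(j)}(Y)\Big|\le2^m\epsilon^{m+1}F, \tag{8}$$
where $F=\sup_{|y|\le\epsilon}|f^{(m)}(y)|$.

For $f(y)=y^n/n!$ with $n<m$, the left side vanishes. This follows by taking the inner product of $\mathbf N_n=\sum_{j\le n}\mathbf C_j\otimes\mathbf M_{n-j}$ with $\mathbf v^{\otimes n}$. We may therefore subtract from $f$ its Taylor polynomial of degree $m-1$ at zero. The $j$-th derivative of the remainder is bounded by $F\epsilon^{m-j}/(m-j)!$ on $[-\epsilon,\epsilon]$. The bound on $\|\mathbf C_j\|$ and (7) with index $m$ now give (8).

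**Application to each action.** Fix $k$ and condition also on the errors of the other actions. By (E3), this does not change the law of $\mathbf e_k$. We can write $p_k(\mathbf v)=f(\mathbf v\cdot\mathbf e_k)$, where $f(y)=(1+\omega e^{-y/\gamma})^{-1}$ and $\omega>0$ is determined by the conditioning.

Since $f'=f(1-f)/\gamma$, we have $f^{(j)}=j!\,\gamma^{-j}Q_j(f)$. The function $\log f$ is $(1/\gamma)$-Lipschitz, so $f(y)\le e^{2\epsilon/\gamma}p_k(\mathbf v)\le2p_k(\mathbf v)$ for $|y|\le\epsilon$, whatever the value of $\mathbf e_k$. Thus $F\le2\,m!\,\gamma^{-m}p_k(\mathbf v)$.

Apply (8), average over the other errors, and sum over $k$. The tensors $\mathbf C_j$ are the same for every action, so
$$\Big|\beta(\mathbf v)-\sum_{j<m}\frac{j!}{\gamma^j}(\mathbf C_j\cdot\mathbf v^{\otimes j})\,\mathbb E_t\sum_kQ_j(p_k(\mathbf v))\Big|\le2\epsilon\,m!\Big(\frac{2\epsilon}\gamma\Big)^m. \tag{9}$$
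Because $\gamma=4m\epsilon$, we have $j!(2\epsilon/\gamma)^j\le2^{-j}$ for all $j\le m$. The right side of (9) is therefore at most $2\epsilon\,2^{-m}\le\epsilon/d$.

Let $\boldsymbol\psi$ be the concatenation of the tensors $2^{(j+1)/2}j!\,\gamma^{-j}\mathbf C_j$ for $j<m$. It does not depend on $\mathbf v$, and the sum in (9) equals $\mathbb E_t[\boldsymbol\psi\cdot\boldsymbol\phi(\mathbf v)]$. Finally, $\|\boldsymbol\psi\|^2\le\epsilon^2\sum_{j\ge0}2^{j+1}4^{-j}=4\epsilon^2$. ∎

### A.3 Lemma 3

**Lemma 3 (Exponential moment bound).** *Let $U$ and $V$ be random variables determined before the reward noise $\eta$. Suppose that $|V|\le L$ and $|U|\le2+2|V|+2\bar\sigma s$, where $s=(\mathbb E_tV^2)^{1/2}$. Then*
$$\mathbb E_t\exp\big(\lambda(U+V\eta)\big)\le1+\lambda\big(\mathbb E_tU+\kappa+\kappa s^2\big).$$

*Proof.* Integrating out $\eta$ bounds the left side by $\mathbb E_te^Y$, where $Y=\lambda U+\lambda^2\sigma^2V^2/2$. Since $\lambda\sigma|V|\le1$,
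$$|Y|\le2\lambda\bar\sigma(1+|V|+s)\le6\lambda\bar\sigma L<1 .$$
Hence $e^Y\le1+Y+Y^2$ and $\mathbb E_tY^2\le12\lambda^2\bar\sigma^2(1+2s^2)$. These bounds give
$$\mathbb E_te^Y\le1+\lambda\mathbb E_tU+25\lambda^2\bar\sigma^2(1+s^2),$$
and $25\lambda\bar\sigma^2=\kappa$. ∎

For the last two lemmas, define the affine function $D(\mathbf u)=\mu-\mathbf u\cdot\mathbf x_A$. Then $R-\mathbf u\cdot\mathbf x_A=D(\mathbf u)+\eta$. For all $\mathbf u\in\mathcal W$,
$$|D(\mathbf u)|\le2,\qquad0\le B(\mathbf u)\le s(\mathbf u),\qquad\kappa s(\mathbf u)^2\le\bar\sigma s(\mathbf u). \tag{10}$$
The second bound follows from the Cauchy–Schwarz inequality, $\|\boldsymbol\phi\|\le1$, and $b+\alpha\le\rho\le1$. The third follows from $s(\mathbf u)\le L$.

### A.4 Lemma 4

**Lemma 4 (The gain of the true parameter is nearly optimistic).**
$$\mathbb E_t\exp\big(\lambda(\mu^*-G(\mathbf w^\circ))\big)\le\exp\big(\lambda(\epsilon+\kappa+2L/T)\big).$$

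*Proof.* Write $\mu^*-G(\mathbf w^\circ)=U+V\eta-\kappa s(\mathbf w^\circ)^2$, where
$$V=-h(\mathbf w^\circ,\tilde{\mathbf w}),\qquad U=\mu^*-\max_k\mathbf w^\circ\cdot\mathbf x_k+VD(\mathbf w^\circ)-B(\mathbf w^\circ).$$
By (10), Lemma 3 applies with $s=s(\mathbf w^\circ)$, which is $\mathcal F_t$-measurable. It thus suffices to show that $\mathbb E_tU\le\epsilon+2L/T$.

Let $k^*$ be an optimal action, chosen to be $\mathcal F_t$-measurable. In all three models, $|\mathbb E_t[\mathbf w^\circ\cdot\mathbf e_{k^*}]|\le\epsilon$. Therefore
$$\mathbb E_t\max_k\mathbf w^\circ\cdot\mathbf x_k\ge\mathbb E_t[\mathbf w^\circ\cdot\mathbf x_{k^*}]\ge\mu^*-\frac1T-\epsilon. \tag{11}$$

Next, $D(\mathbf w^\circ)=(\mathbf w-\mathbf w^\circ)\cdot\mathbf x_A^*-\mathbf w^\circ\cdot\mathbf e_A$. Given $\mathcal F_t$, the sample $\tilde{\mathbf w}$ has law $q$ and is independent of the current errors. Using this fact and then (4),
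$$\begin{aligned}\mathbb E_t[VD(\mathbf w^\circ)]&\le\frac LT+\sum_{\mathbf v}q(\mathbf v)h(\mathbf w^\circ,\mathbf v)\beta(\mathbf v)\\&\le\frac LT+b\,s(\mathbf w^\circ)+\mathbb E_t\Big[\boldsymbol\psi\cdot\sum_{\mathbf v}q(\mathbf v)h(\mathbf w^\circ,\mathbf v)\boldsymbol\phi(\mathbf v)\Big]\\&\le\frac LT+\mathbb E_tB(\mathbf w^\circ).\end{aligned}$$
Together with (11) and $L\ge1$, this gives the required bound on $\mathbb E_tU$. ∎

### A.5 Lemma 5

**Lemma 5 (The average gain barely exceeds the reward of the agent).**
$$\mathbb E_t\big[Ze^{-\lambda\mu}\big]\le\exp\big(\lambda(\rho-\epsilon+7\kappa d)\big).$$

*Proof.* The distribution $q$ has full support. The map $f\mapsto\sum_{\mathbf v}q(\mathbf v)H(\cdot,\mathbf v)f(\mathbf v)$ is the orthogonal projection of $L^2(q)$ onto the affine functions. Its kernel $H$ is symmetric, and its squared Hilbert–Schmidt norm equals its rank, which is at most $d+1$. Since $|h|\le|H|$ and $|H-h|\le H^2/(4L)\le\kappa H^2/4$,
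$$\sum_{\mathbf u}q(\mathbf u)s(\mathbf u)^2\le d+1,\qquad\sum_{\mathbf u,\mathbf v}q(\mathbf u)q(\mathbf v)\,|H(\mathbf u,\mathbf v)-h(\mathbf u,\mathbf v)|\le\frac{\kappa(d+1)}4. \tag{12}$$

Write $G(\mathbf u)-\mu=U(\mathbf u)+h(\mathbf u,\tilde{\mathbf w})\eta$, where
$$U(\mathbf u)=J(\mathbf u)+B(\mathbf u)+\kappa s(\mathbf u)^2,\qquad J(\mathbf u)=\max_k\mathbf u\cdot\mathbf x_k-\mu+h(\mathbf u,\tilde{\mathbf w})D(\mathbf u).$$
By (10), Lemma 3 applies to each $\mathbf u$. Averaging over $q$ and using (12),
$$\mathbb E_t\big[Ze^{-\lambda\mu}\big]\le1+\lambda\Big(\sum_{\mathbf u}q(\mathbf u)\,\mathbb E_t[J(\mathbf u)+B(\mathbf u)]+\kappa+2\kappa(d+1)\Big). \tag{13}$$

We first bound the contribution of $J$. The projection fixes the affine function $D$, so
$$\sum_{\mathbf u}q(\mathbf u)H(\mathbf u,\tilde{\mathbf w})D(\mathbf u)=D(\tilde{\mathbf w})=\mu-\tilde{\mathbf w}\cdot\mathbf x_A .$$
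By (10) and (12), replacing $H$ by $h$ changes the conditional expectation of this sum by at most $\kappa(d+1)/2$. Since $\tilde{\mathbf w}$ has law $q$ given $\mathcal F_t$ and the observed contexts,
$$\begin{aligned}\sum_{\mathbf u}q(\mathbf u)\,\mathbb E_tJ(\mathbf u)&\le\mathbb E_t\sum_{\mathbf v}q(\mathbf v)\Big(\max_k\mathbf v\cdot\mathbf x_k-\sum_kp_k(\mathbf v)\,\mathbf v\cdot\mathbf x_k\Big)+\frac{\kappa(d+1)}2\\&\le\gamma\log K+\frac{\kappa(d+1)}2.\end{aligned} \tag{14}$$
The last step holds because $p(\mathbf v)$ maximizes the expected score plus $\gamma$ times the entropy, and the entropy is at most $\log K$.

We next bound the bonus. An orthogonal projection contracts each coordinate of $\boldsymbol\phi$ in $L^2(q)$, so
$$\sum_{\mathbf u}q(\mathbf u)\Big\|\sum_{\mathbf v}q(\mathbf v)H(\mathbf u,\mathbf v)\boldsymbol\phi(\mathbf v)\Big\|^2\le\sum_{\mathbf v}q(\mathbf v)\|\boldsymbol\phi(\mathbf v)\|^2\le1 .$$
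No factor of $d$ appears in this inequality. Combining it with (2), (12), the Cauchy–Schwarz inequality, and $\alpha\le1$,
$$\sum_{\mathbf u}q(\mathbf u)B(\mathbf u)\le b\sqrt{d+1}+\alpha+\frac{\kappa(d+1)}4. \tag{15}$$

Substitute (14) and (15) into (13). The terms containing $\kappa$ sum to $\kappa(1+\frac{11}4(d+1))\le7\kappa d$, and the others sum to $\rho-\epsilon$. The inequality $1+y\le e^y$ completes the proof. ∎
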